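\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\title{Concentration Inequalities for Markov Dependent Random Matrices\\ under a Singular Value Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Hoeffding and Bernstein inequalities for the largest eigenvalue of a sum of time-dependent matrix-valued functions of a Markov chain, assuming only that $I-P$ has a gap in its singular values. The chain may be nonreversible, periodic, or even deterministic. This answers a question of Neeman, Shi and Ward, whose bounds require an absolute spectral gap. We show that the weaker gap is also necessary for Bernstein's inequality. Time dependence costs one deterministic term, the relaxation time multiplied by the total variation of the sequence of functions, and this term has optimal order. A refined bound has the long-run variance and the sharp Gaussian constant in its leading term. All bounds hold uniformly over the partial sums. The proof builds a supermartingale from solutions of a nonlinear matrix Poisson equation, which are localized in time and combined by operator convexity.
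\end{abstract}

\section{Introduction}

The inequalities of Hoeffding and Bernstein have well-known extensions to functions of a Markov chain \cite{Gil,Lez,LP,Pau,FJS,JSF} and to independent random matrices \cite{AW,Oli,Tro}. Building on \cite{GLSS,Qiu}, Neeman, Shi and Ward \cite{NSW} treated both extensions at once. Let $s_1,s_2,\dots$ be a stationary chain with kernel $P$ and absolute spectral gap $1-\lambda$. Let $F_1,\dots,F_n$ be centered Hermitian $d\times d$ functions of norm at most $M$, and put $S_k=\sum_{j\le k}F_j(s_j)$. Their Bernstein inequality says that, with probability $1-\delta$ and $u=\log(2d/\delta)$,
\begin{equation}\label{eq:old}
\lmax(S_n)\lesssim\Big(\frac{u}{1-\lambda}\sum_j\|\E F_j^2\|\Big)^{1/2}+\frac{Mu}{1-\lambda}.
\end{equation}

The quantity $1/(1-\lambda)$ measures how long the chain takes to forget its state. For a nonreversible chain, averages can converge much sooner. Chatterjee \cite{Cha} showed that their variance is governed by the relaxation time $\tau$, the reciprocal of the smallest singular value of $I-P$ on centered functions. One always has $\tau\le1/(1-\lambda)$. For a walk with drift on a cycle of length $m$, the two sides have orders $m$ and $m^2$. For a finite irreducible periodic chain, only the left side is finite. Citing \cite{Cha}, the authors of \cite[Section 8]{NSW} asked for a bound in terms of a quantity better suited to nonreversible chains.

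One cannot simply substitute $\tau$ into \eqref{eq:old}, because time-dependent functions can resonate with the motion of the chain. We show that one additional term accounts for this. With $F_{n+1}=0$, and with probability $1-\delta$,
\begin{equation}\label{eq:new}
\max_{k\le n}\lmax(S_k)\lesssim\Big(\tau u\Big\|\sum_j\E F_j^2\Big\|\Big)^{1/2}+\tau Mu+\tau\sum_j\|F_{j+1}-F_j\|_\infty .
\end{equation}
The last term involves neither the dimension nor the confidence level. For a fixed function, or a fixed function with monotone weights, it is absorbed by the second term. To our knowledge, \eqref{eq:new} is the first matrix concentration inequality under a singular value gap, and for time-dependent functions it is new even when $d=1$.

We also prove a Hoeffding version, a version with the long-run variance and the sharp leading constant, and a converse. Section \ref{sec:pca} applies the results to principal component analysis.

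\subsection{Related work}

The closest results are those of \cite{GLSS,Qiu,NSW}, which rest on multi-matrix Golden--Thompson inequalities \cite{SBT,GLSS}. Song \cite{Song} has since obtained the prefactor $d$ and the sharp exponent in the Hoeffding bound of \cite{NSW}, and better constants in the Bernstein bound. Kachaiev \cite{Kac} gave a short proof of the underlying Hoeffding estimate. Both work with an absolute spectral gap.

Under other hypotheses, Van Werde and Sanders \cite{VS} proved universality for $\psi$-mixing chains, and Zanetti \cite{Zan} treated time-inhomogeneous chains under contraction conditions. Peng, Xin and Zhang \cite{PXZ} obtained a maximal matrix Bernstein inequality with the long-run variance, up to a constant factor, for a fixed function of a uniformly ergodic chain. They also give moment bounds under geometric ergodicity. All of these hypotheses require the chain to forget its initial state.

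For one fixed real-valued function, Huang and Li \cite{HL} proved a Bernstein-type inequality under the singular value gap, which they call the iterated Poincar\'e gap. Zhu \cite{Zhu} obtains such inequalities from resolvent estimates, and notes that Dinwoodie had used the same gap earlier.

Several of our tools are borrowed. The use of Lieb's theorem \cite{Lieb} to produce a trace supermartingale is due to Tropp \cite{Tro,TroF}. Our nonlinear equation is a matrix substitute for the multiplicative Poisson equation of the scalar theory \cite{KM}. The passage to the long-run variance follows the plan of \cite{PXZ}: decompose into a martingale \cite{GL}, group its increments into blocks, and apply a cruder inequality to the conditional variances. The new ingredients are Lemma \ref{lem:log} and the construction in Section \ref{sec:construct}.

\section{Main Results}\label{sec:results}

We use the following assumptions. The letter $C$ denotes a positive absolute constant whose value may change between occurrences.

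\begin{assumption}\label{ass:chain}
$s_1,s_2,\dots$ is a stationary Markov chain on a standard Borel space $\cX$, with kernel $P$ and invariant distribution $\mu$. The number $\tau\in[1,\infty)$ is an upper bound for the relaxation time $\tau(P)$ of Definition \ref{def:tau}.
\end{assumption}

\begin{assumption}\label{ass:F}
$F_1,\dots,F_n$ are bounded measurable functions from $\cX$ to the complex Hermitian $d\times d$ matrices, with $\E F_j=0$. We set $F_{n+1}=0$ and
\[
S_k=\sum_{j=1}^kF_j(s_j),\qquad V=\sum_{j=1}^n\E F_j^2,\qquad \Gamma=\sum_{j=1}^n\|F_{j+1}-F_j\|_\infty .
\]
\end{assumption}

\begin{assumption}\label{ass:H}
There are constant Hermitian matrices $B_j$ with $F_j(x)^2\preceq B_j^2$ for all $j$ and $x$. We set $W=\sum_jB_j^2$.
\end{assumption}

\begin{assumption}\label{ass:B}
There is $M>0$ with $\|F_j\|_\infty\le M$ for all $j$.
\end{assumption}

Each theorem bounds a trace moment generating function and then a tail probability. Throughout, $N$ is any stopping time of the chain with values in $\{1,\dots,n\}$. Lower tails follow on replacing $F_j$ by $-F_j$.

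\begin{theorem}[Matrix Hoeffding under a singular value gap]\label{thm:H}
Under Assumptions \ref{ass:chain}, \ref{ass:F} and \ref{ass:H}, for every $\theta>0$,
\[
\E\tr e^{\theta S_N}\le 2e^{C\theta\tau\Gamma}\tr\exp(C\tau\theta^2W),
\]
and for every $t>0$,
\[
\Pr\Big(\max_{k\le n}\lmax(S_k)\ge t+C\tau\Gamma\Big)\le2d\exp\Big(\frac{-t^2}{C\tau\|W\|}\Big).
\]
If $F_1=\dots=F_n$, or if $P$ has an absolute spectral gap $1-\lambda\ge1/\tau$, then $\Gamma$ may be replaced by $0$.
\end{theorem}

The hypothesis $a_jI\preceq F_j\preceq b_jI$ of \cite{NSW} implies Assumption \ref{ass:H} with $B_j=(b_j-a_j)I$.

\begin{theorem}[Matrix Bernstein under a singular value gap]\label{thm:B}
Under Assumptions \ref{ass:chain}, \ref{ass:F} and \ref{ass:B}, for $0<\theta\le1/(C\tau M)$,
\[
\E\tr e^{\theta S_N}\le 2e^{C\theta\tau\Gamma}\tr\exp(C\tau\theta^2V),
\]
and for every $t>0$,
\begin{equation}\label{eq:B}
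\Pr\Big(\max_{k\le n}\lmax(S_k)\ge t+C\tau\Gamma\Big)\le2d\exp\Big(\frac{-t^2}{C\tau(\|V\|+Mt)}\Big).
\end{equation}
If $F_1=\dots=F_n$, or if $P$ has an absolute spectral gap $1-\lambda\ge1/\tau$, then
\begin{equation}\label{eq:B20}
\Pr\Big(\max_{k\le n}\lmax(S_k)\ge t\Big)\le2d\exp\Big(\frac{-t^2}{20\tau(\|V\|+Mt)}\Big).
\end{equation}
\end{theorem}

Since $\|V\|\le\sum_j\|\E F_j^2\|$, the choice $\tau=1/(1-\lambda)$ recovers both tail bounds of \cite{NSW} up to absolute constants. The next theorem identifies the correct leading term. For a centered function $F$, its long-run variance is
\[
\Sigma(F)=\lim_{k\to\infty}\frac1k\,\E\Big(\sum_{i=1}^kF(s_i)\Big)^2 .
\]
By Lemma \ref{lem:sigma}, the limit exists and $\Sigma(F)\preceq(2\tau-1)\E F^2$. For $\tau=1/(1-\lambda)$, the factor $2\tau-1$ is the familiar $(1+\lambda)/(1-\lambda)$.

\begin{theorem}[Matrix Bernstein with the long-run variance]\label{thm:L}
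Under Assumptions \ref{ass:chain}, \ref{ass:F} and \ref{ass:B}, let $0<\varepsilon\le1$ and put
\[
\Sigma_\varepsilon=\sum_{j=1}^n\Sigma(F_j)+\varepsilon\tau V,\qquad \tau_\varepsilon=C\tau\log(e/\varepsilon).
\]
Then for $0<\theta<1/(\tau_\varepsilon M)$,
\[
\E\tr e^{\theta S_N}\le 2e^{\theta\tau_\varepsilon\Gamma}\tr\exp\Big(\frac{\theta^2\,\Sigma_\varepsilon}{2(1-\tau_\varepsilon M\theta)}\Big),
\]
and for every $t>0$,
\[
\Pr\Big(\max_{k\le n}\lmax(S_k)\ge t+\tau_\varepsilon\Gamma\Big)\le2d\exp\Big(\frac{-t^2/2}{\|\Sigma_\varepsilon\|+\tau_\varepsilon Mt}\Big).
\]
If moreover $\|(I-P)^{-1}f\|_\infty\le\tau\|f\|_\infty$ for all bounded centered real $f$, then the same holds for $\varepsilon=0$, with $\tau_0=C\tau$.
\end{theorem}

The extra hypothesis in the last sentence holds for a uniformly ergodic chain, with $\tau$ a constant multiple of the mixing time. For stationary chains, Theorem \ref{thm:L} therefore contains the Bernstein inequality of \cite[Corollary 2.2]{PXZ} and gives it the sharp leading constant.

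A standard change of measure handles other initial distributions.

\begin{corollary}[Nonstationary chains]\label{cor:nu}
Suppose that $s_1\sim\nu\ll\mu$, and let $1<p\le\infty$. Each tail bound above remains true when its right-hand side $r$ is replaced by $\|d\nu/d\mu\|_{L^p(\mu)}\,r^{1-1/p}$. All parameters are still computed under $\mu$.
\end{corollary}

These results are optimal in three respects. First, the hypothesis on the chain cannot be weakened. For indicator functions, \eqref{eq:B20} gives \eqref{eq:ind} below with $\tau'=20\tau$. The following converse is a tail version of the one that Chatterjee proved for variances \cite[Theorem 1.2]{Cha}.

\begin{proposition}[The gap is necessary]\label{prop:conv}
Suppose that a stationary chain and a number $\tau'\ge1$ satisfy
\begin{equation}\label{eq:ind}
\Pr\Big(\Big|\sum_{j=1}^n\one_A(s_j)-n\mu(A)\Big|\ge t\Big)\le4\exp\Big(\frac{-t^2}{\tau'(n\mu(A)+t)}\Big)
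\end{equation}
for all measurable $A$, all $n$ and all $t>0$. Then $\tau(P)\le C\tau'$.
\end{proposition}

Second, the shift must have order $\tau\Gamma$. Let $P$ be the rotation $x\mapsto x+1$ of $\mathbb Z_m$, where $6$ divides $m$. Then $\tau(P)=1/(2\sin(\pi/m))$, so we may take $\tau=m/4$. Let $d=1$ and $F_j(x)=M\cos(2\pi(x-j)/m)$. The sum $S_n=nF_1(s_1)$ is at least $nM/2$ with probability at least $1/3$. For $n\ge m$ we have
\[
\tau\Gamma\le\frac m4\,M\Big(1+\frac{2\pi n}m\Big)\le2nM .
\]
At $t=nM/4$, the right side of \eqref{eq:B} tends to $0$ as $n\to\infty$. Hence \eqref{eq:B} is false with the shift $\tau\Gamma/8$, whatever the constant in the exponent.

Third, the factor $1/2$ in the tail bound of Theorem \ref{thm:L} cannot be increased. To see this, take a fixed scalar function with $\Sigma(F)>0$, let $\varepsilon$ be small, and compare with the central limit theorem \cite{GL}.

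\subsection{Roadmap}

We look for functions $U_j$, bounded below, such that
\[
\tr\exp\Big(\theta S_k-(\text{a deterministic drift})+\log\big(I+U_{k+1}(s_{k+1})\big)\Big)
\]
is a supermartingale. Section \ref{sec:start} reduces this to a matrix inequality between $U_j-PU_{j+1}$, a function of $F_j$, and a function of $U_j$. The inequality contains no products of $F_j$ with $U_j$, and its solutions form a convex set.

Section \ref{sec:construct} solves it. For a fixed function we use a contraction argument, which needs only the norm of $(I-P)^{-1}$. We then confine a solution to an interval of time, using a second solution to absorb the error at the endpoints. A general sequence is written as a convex combination of such localized pieces.

Section \ref{sec:final} deduces the three theorems. The remaining proofs are in the appendix.

\section{Preliminaries}

\subsection{Notation}

All matrices are Hermitian unless they appear as factors in a product. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $|A|=(A^2)^{1/2}$. In matrix expressions a scalar stands for that multiple of $I$.

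For a function $\Phi$ on $\cX$, $\E\Phi$ is its $\mu$-mean and $\|\Phi\|_\infty$ is the essential supremum of its norm. Relations between such functions hold $\mu$-almost everywhere. For a sequence $\Phi_1,\dots,\Phi_n$ we put $\Phi_{n+1}=0$ and
\[
[\Phi]=\sum_{j=1}^n\E\Phi_j^2,\qquad \TV(\Phi)=\sum_{j=1}^n\|\Phi_{j+1}-\Phi_j\|_\infty\ \ge\ \max_j\|\Phi_j\|_\infty .
\]

We use the following standard facts \cite{Bha}.
\begin{itemize}
\item The map $\tr\exp$ is convex and monotone.
\item The functions $x^2$ and $1/x$ (for $x>0$) are operator convex. The functions $\sqrt x$ and $\log x$ are operator monotone and operator concave. In particular, $(A+B)^2\preceq2A^2+2B^2$ and $\E|\Phi|\preceq(\E\Phi^2)^{1/2}$.
\item If $f$ is operator convex and $f(0)=0$, then $f(\sum w_iA_i)\preceq\sum w_if(A_i)$ for nonnegative weights with sum at most $1$.
\item If $f$ is $\ell$-Lipschitz, then $\|f(A)-f(B)\|_F\le\ell\|A-B\|_F$.
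\item $\|e^{iA}-e^{iB}\|\le\|A-B\|$, and hence $\|\sin A-\sin B\|\le\|A-B\|$.
\end{itemize}

\subsection{Markov chains}

Let $\cF_k=\sigma(s_1,\dots,s_k)$. The kernel acts as a contraction on the space $L^2_0$ of centered square-integrable functions, whose norm we denote by $\|\cdot\|_\mu$. If $\lambda$ is the norm of $P$ on $L_0^2$, then $1-\lambda$ is the absolute spectral gap.

\begin{definition}[Relaxation time \cite{Cha}]\label{def:tau}
$\tau(P)$ is the least constant such that $\|g\|_\mu\le\tau(P)\|g-Pg\|_\mu$ for all $g\in L^2_0$. Its reciprocal is the singular value gap.
\end{definition}

Under Assumption \ref{ass:chain}, $I-P$ is injective on $L^2_0$ and has closed range. If $g$ is orthogonal to the range, then $\langle g,Pg\rangle=\|g\|_\mu^2$. This forces $Pg=g$, and so $g=0$. Thus $R=(I-P)^{-1}$ exists on $L^2_0$ and has norm at most $\tau$.

\subsection{Behavior on matrix-valued functions}

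We let $P$ and $R$ act entrywise, which preserves Hermitian functions. For $\vv\in\mathbb C^d$ we have $\|\Phi\vv\|_\mu^2=\langle\vv,\E\Phi^2\,\vv\rangle$, and centering $\Phi$ does not increase this quantity. Norm bounds on $L^2_0$ therefore pass to the semidefinite order. For example, $\|(R\Phi)\vv\|_\mu\le\tau\|\Phi\vv\|_\mu$ for centered $\Phi$, that is, $\E(R\Phi)^2\preceq\tau^2\E\Phi^2$.

\begin{lemma}\label{lem:sigma}
Let $F$ be centered and square-integrable, and let $G=RF$. Then
\[
\Sigma(F)=\E\big(G(s_2)-PG(s_1)\big)^2\preceq(2\tau-1)\E F^2 .
\]
For each $\vv$, the map $F\mapsto\langle\vv,\Sigma(F)\vv\rangle^{1/2}$ is a seminorm.
\end{lemma}

\begin{proof}
Since $F=G-PG$,
\begin{equation}\label{eq:mart}
\sum_{i=j}^{j+k-1}F(s_i)+G(s_{j+k})-G(s_j)=\sum_{i=j}^{j+k-1}\big(G(s_{i+1})-PG(s_i)\big).
\end{equation}
The summands on the right are stationary martingale differences, and the boundary terms are bounded in $L^2$. This gives the formula for $\Sigma(F)$ and the seminorm property. Finally,
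\[
\langle\vv,\Sigma(F)\vv\rangle=\|G\vv\|_\mu^2-\|G\vv-F\vv\|_\mu^2\le2\|G\vv\|_\mu\|F\vv\|_\mu-\|F\vv\|_\mu^2\le(2\tau-1)\|F\vv\|_\mu^2.\qedhere
\]
\end{proof}

\section{Starting point}\label{sec:start}

Lieb's theorem \cite[Theorem 6]{Lieb} states that $Z\mapsto\tr\exp(A+\log Z)$ is concave on positive definite matrices, for each Hermitian $A$. By Jensen's inequality, if $A$ is $\cF_k$-measurable and $Z\succ0$ is integrable, then
\begin{equation}\label{eq:lieb}
\E\big[\tr\exp(A+\log Z)\mid\cF_k\big]\le\tr\exp\big(A+\log\E[Z\mid\cF_k]\big).
\end{equation}

\begin{definition}
A random matrix $H$ is \emph{tame} if $\E\tr\exp(A+H)\le\tr e^A$ for every constant Hermitian $A$.
\end{definition}

Convex combinations of tame matrices are tame. So is any matrix that lies below a tame one in the semidefinite order.

We will need three scalar functions:
\[
q(y)=y+\tfrac32y^2,\qquad
\phi(u)=2u^2\int_0^1\frac{r(1-r)}{1+ru}\,dr\quad(u>-1),\qquad
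\psi_0(u)=\begin{cases}u^2/2,&|u|\le1,\\ |u|-1/2,&|u|>1.\end{cases}
\]

\begin{lemma}\label{lem:phi}
The function $\phi$ is operator convex, and $0\le\phi(u)\le\psi_0(u)\le|u|$ for $u\ge-1/2$. Moreover,
\begin{equation}\label{eq:phi}
\frac{\phi(u)}{1+u}=\int_0^1\Big(1-\frac1{1+ru}\Big)^2dr .
\end{equation}
\end{lemma}

\begin{proof}
The function $u^2/(1+ru)$ is an affine function plus $r^{-2}(1+ru)^{-1}$, so it is operator convex. For $u\ge-1/2$ we have $(1+ru)^{-1}\le1+r$, which gives $\phi(u)\le u^2/2$. For $u\ge1$ we have $u/(1+ru)\ge1/2$, so
\[
\phi(u)=u-2\int_0^1\frac{(1-r)u}{1+ru}\,dr\le u-\frac12 .
\]
Identity \eqref{eq:phi} follows by integrating by parts, using $\frac{d}{dr}\frac{1-r}{1+ru}=-\frac{1+u}{(1+ru)^2}$.
\end{proof}

The next lemma deals with noncommutativity. Its matrices need not commute, and $U$ may be arbitrarily large.

\begin{lemma}\label{lem:log}
Let $U,U',Z\succ-I$ and $\eta>0$. If $U-U'\succeq\eta(Z+\phi(U))$, then
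\[
\log(I+U)-\log(I+U')\succeq\eta\,Z(I+Z)^{-1}.
\]
\end{lemma}

\begin{proof}
For $A,B\succ0$, expanding $(A^{-1}-B^{-1})B(A^{-1}-B^{-1})\succeq0$ gives
\[
B^{-1}-A^{-1}\succeq A^{-1}(A-B)A^{-1}.
\]
Put $D_r=(I+rU)^{-1}$. Since $\log(I+U)=\int_0^1(I-D_r)\,dr/r$, we obtain
\begin{equation}\label{eq:tangent}
\log(I+U)-\log(I+U')\succeq\int_0^1D_r(U-U')D_r\,dr\succeq\eta\int_0^1D_r\big(Z+\phi(U)\big)D_r\,dr .
\end{equation}
By \eqref{eq:phi},
\[
\int_0^1D_r\phi(U)D_r\,dr=\phi(U)(I+U)^{-1}=\int_0^1(I-D_r)^2\,dr .
\]
So the right side of \eqref{eq:tangent} equals $\eta\int_0^1\big(D_rZD_r+(I-D_r)^2\big)dr$. It remains to complete the square:
\[
D_rZD_r+(I-D_r)^2-Z(I+Z)^{-1}=\big(D_r-(I+Z)^{-1}\big)(I+Z)\big(D_r-(I+Z)^{-1}\big)\succeq0 .\qedhere
\]
\end{proof}

From now on $\eta=1/(2\tau)$, so that $\eta\le1/2$.

\begin{proposition}\label{prop:super}
Let $Y_1,\dots,Y_n$ be functions with $\|Y_j\|_\infty\le1/10$. Let $K_1,\dots,K_n$ be constant matrices with $0\preceq K_j\preceq\kappa<1/5$. Suppose that there are centered square-integrable functions $U_1,\dots,U_{n+1}\succeq-1/2$ with
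\begin{equation}\label{eq:super}
U_j-PU_{j+1}\succeq\eta\big(q(Y_j)+\phi(U_j)-K_j\big),\qquad j=1,\dots,n .
\end{equation}
Then the following matrix is tame:
\[
\eta\sum_{j=1}^NY_j(s_j)-\frac{\eta}{1-5\kappa}\sum_{j=1}^nK_j-\log2 .
\]
\end{proposition}

\begin{proof}
The function $h(z)=z/(1+z)$ is operator concave on $(-1,\infty)$. For $|y|\le1/10$ we have
\[
q(y)\big(1-\tfrac54y\big)=y+y^2\big(\tfrac14-\tfrac{15}8y\big)\ge y,
\]
which rearranges to $\frac45h(\frac54q(y))\ge y$. Hence
\[
h\big(q(Y_j)-K_j\big)\succeq\tfrac45h\big(\tfrac54q(Y_j)\big)+\tfrac15h(-5K_j)\succeq Y_j-\frac{K_j}{1-5\kappa}.
\]
Write $K_j'=\eta K_j/(1-5\kappa)$. Lemma \ref{lem:log}, with $U'=PU_{j+1}$ and $Z=q(Y_j)-K_j$, gives
\begin{equation}\label{eq:step}
\eta Y_j-K_j'+\log(I+PU_{j+1})\preceq\log(I+U_j).
\end{equation}
For $0\le k\le n$, define the $\cF_{k+1}$-measurable matrix
\[
H_k=\sum_{j\le k}\big(\eta Y_j(s_j)-K_j'\big)+\log\big(I+U_{k+1}(s_{k+1})\big).
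\]
By \eqref{eq:lieb} and \eqref{eq:step}, $\E[\tr e^{A+H_k}\mid\cF_k]\le\tr e^{A+H_{k-1}}$. Lieb's theorem and $\E U_1=0$ also give $\E\tr e^{A+H_0}\le\tr e^A$. By optional stopping, $H_N$ is tame. The matrix in the statement lies below $H_N$, because $K'_j\succeq0$ and $U_{N+1}\succeq-1/2$.
\end{proof}

\section{Constructing a supersolution}\label{sec:construct}

We call a solution of \eqref{eq:super} a supersolution. By constructing one, we prove the estimate behind all three theorems.

\begin{proposition}\label{prop:main}
Let $c_0=1/1120$. There is an absolute constant $C_0$ with the following property. Under Assumption \ref{ass:chain}, let $X_1,\dots,X_n$ be centered functions.
\begin{enumerate}
\item If $\|X_j\|_\infty\le c_0/\tau$ for all $j$, then $\sum_{j\le N}X_j(s_j)-C_0\tau[X]-C_0\tau\TV(X)-\log2$ is tame.
\item Suppose that $X_1=\dots=X_n$ or that $1-\lambda\ge1/\tau$. If $\|X_j\|_\infty\le1/(20\tau)$ for all $j$, then $\sum_{j\le N}X_j(s_j)-5\tau[X]-\log2$ is tame.
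\end{enumerate}
\end{proposition}

\subsection{A nonlinear Poisson equation}

\begin{lemma}\label{lem:fixed}
Let $\psi:\mathbb R\to[0,\infty)$ be even, strictly increasing on $[0,\infty)$, and $\ell$-Lipschitz with $\ell<2$, and let $\psi(0)=0$. For every square-integrable function $E$, there is a centered square-integrable $U$ such that
\begin{equation}\label{eq:poisson}
U-PU=\eta\big(E+\psi(U)-K\big),\qquad K=\E\big(E+\psi(U)\big).
\end{equation}
It satisfies $\E U^2\preceq(2-\ell)^{-2}\,\E E^2$. If $E-K\succeq-\psi(1/2)$, then $U\succeq-1/2$.
\end{lemma}

\begin{proof}
Consider the map
\[
U\mapsto\eta R\big(E+\psi(U)-\E(E+\psi(U))\big)
\]
on centered Hermitian functions, with the norm $(\E\|U\|_F^2)^{1/2}$. Its Lipschitz constant is at most $\eta\tau\ell=\ell/2<1$. Its fixed point solves \eqref{eq:poisson}. Since $\psi(U)^2\preceq\ell^2U^2$ pointwise, every vector $\vv$ satisfies
\[
\|U\vv\|_\mu\le\tfrac12\big(\|E\vv\|_\mu+\ell\|U\vv\|_\mu\big).
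\]
This is the bound on $\E U^2$.

For the lower bound, let $f(x)=\lmax(-U(x))$. The hypothesis and \eqref{eq:poisson} give
\[
-U+\eta\psi(U)\preceq-PU+\eta\psi(1/2)\preceq Pf+\eta\psi(1/2).
\]
Testing on a top eigenvector of $-U(x)$, we get $f+\eta\psi(f)\le Pf+\eta\psi(1/2)$. So $f<Pf$ wherever $f>1/2$. The integrable function $g=(f-1/2)_+$ therefore satisfies $g\le Pg$, with strict inequality wherever $g>0$. Since $\E g=\E Pg$, it follows that $g=0$ almost everywhere.
\end{proof}

We apply the lemma twice. The first solution has a drift $K$ that is quadratic in the data. The second has a drift that is linear in the data, but it satisfies its inequality with a surplus.

\begin{lemma}\label{lem:two}
Let $Y$ be centered with $\|Y\|_\infty\le1/10$. There are centered square-integrable $U,\tilde U\succeq-1/2$ and constant matrices
\[
0\preceq K\preceq2.2\,\E Y^2,\qquad 0\preceq\tilde K\preceq7(\E Y^2)^{1/2}
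\]
such that
\begin{align}
U-PU&\succeq\eta\big(q(Y)+\phi(U)-K\big),\label{eq:tight}\\
\tilde U-P\tilde U&\succeq\eta\big(|q(Y)|+\phi(\tilde U)-\tilde K\big)+\tfrac\eta2\big(|U|+|\tilde U|\big).\label{eq:slack}
\end{align}
\end{lemma}

\begin{proof}
Put $E=q(Y)$. Then $E\succeq-0.1$, $E^2\preceq1.15^2\,Y^2$ and $\E E=\frac32\E Y^2$.

Apply Lemma \ref{lem:fixed} to $E$ with $\psi=\psi_0$ and $\ell=1$. We get $\E U^2\preceq\E E^2$, and so
\[
0\preceq K\preceq\tfrac32\E Y^2+\tfrac12\E U^2\preceq2.2\,\E Y^2\preceq0.022 .
\]
Thus $E-K\succeq-1/8=-\psi_0(1/2)$, and $U\succeq-1/2$. Now \eqref{eq:tight} follows from $\phi\le\psi_0$.

Next apply Lemma \ref{lem:fixed} to $\tilde E=|E|+\frac12|U|$ with $\psi(u)=\frac32|u|$. Since $\|\tilde E\vv\|_\mu\le\frac32\|E\vv\|_\mu$, we have $\E\tilde E^2\preceq\frac94\E E^2$ and $\E\tilde U^2\preceq9\,\E E^2$. Hence
\[
0\preceq\tilde K=\E\tilde E+\tfrac32\E|\tilde U|\preceq6(\E E^2)^{1/2}\preceq7(\E Y^2)^{1/2}\preceq0.7 .
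\]
Thus $\tilde E-\tilde K\succeq-3/4=-\psi(1/2)$, and $\tilde U\succeq-1/2$. Now \eqref{eq:slack} follows from $\phi(u)\le|u|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}(2) when $X_1=\dots=X_n$]
Take $Y_j=Y=2\tau X_1$, $U_j=U$ and $K_j=K$ in Proposition \ref{prop:super}, with $\kappa=0.022$. The drift is at most
\begin{equation}\label{eq:five}
\frac{1}{2\tau}\cdot\frac{2.2}{0.89}\cdot4\tau^2[X]\preceq5\tau[X].
\end{equation}
\end{proof}

The case of an absolute gap is similar and is treated in Appendix \ref{app:abs}.

\subsection{Localization in time}

Let $\rho=(1+\eta/3)^{-1}$. For an integer interval $J=[a,b]$ and $j\in\mathbb Z$, put
\[
\beta_j=\rho^{\min\{|j-a|,\,|j-b|\}},\qquad\alpha_j=\one_J(j)(1-\beta_j).
\]
Then $\alpha_j+\beta_j=\rho^{\dist(j,J)}$. Given $Y$ and the objects of Lemma \ref{lem:two}, define
\[
U_j=\alpha_{j-1}U+\beta_{j-1}\tilde U,\qquad
\Psi_j=\alpha_{j-1}\phi(U)+\beta_{j-1}\phi(\tilde U),\qquad
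K_j=\alpha_jK+\beta_j\tilde K .
\]

\begin{lemma}\label{lem:atom}
For all $j$,
\begin{equation}\label{eq:atom}
U_j-PU_{j+1}\succeq\eta\big(\one_J(j)\,q(Y)+\Psi_j-K_j\big).
\end{equation}
Moreover,
\begin{equation}\label{eq:cost}
\eta\sum_{j\in\mathbb Z}K_j\preceq1.1\,\frac{|J|}\tau\,\E Y^2+91(\E Y^2)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Theta=|U|+|\tilde U|$. Add $\alpha_j$ times \eqref{eq:tight} to $\beta_j$ times \eqref{eq:slack}. Since $\alpha_jq(Y)+\beta_j|q(Y)|\succeq\one_J(j)q(Y)$, the result is
\[
U_{j+1}-PU_{j+1}\succeq\eta\big(\one_J(j)\,q(Y)+\Psi_{j+1}-K_j\big)+\tfrac\eta2\beta_j\Theta .
\]
We have $\rho\le\beta_{j-1}/\beta_j\le1/\rho$ and $\alpha_a=\alpha_b=0$. Therefore
\[
|\alpha_j-\alpha_{j-1}|\le|\beta_j-\beta_{j-1}|\le\tfrac\eta3\beta_j .
\]
As $0\le\phi(u)\le|u|$, both $U_{j+1}-U_j$ and $\Psi_j-\Psi_{j+1}$ are at most $\frac\eta3\beta_j\Theta$. Since $(1+\eta)\eta/3\le\eta/2$, this proves \eqref{eq:atom}.

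For \eqref{eq:cost}, use $\sum_j\alpha_j\le|J|$ and
\[
\eta\sum_j\beta_j\le2\eta\,\frac{1+\rho}{1-\rho}=2\eta+12\le13 .\qedhere
\]
\end{proof}

\subsection{Combining the local solutions}

\begin{proof}[Proof of Proposition \ref{prop:main}(1)]
Put $Y_j=2\tau X_j$, so that $X_j=\eta Y_j$ and $\|Y_j\|_\infty\le1/560$. Let $\delta_j=\|Y_{j+1}-Y_j\|_\infty$. For $J=[a,b]$, let $\omega_J=\sum_{a\le i<b}\delta_i$.

\medskip\noindent\emph{Step 1: a partition of time.}
Partition $[1,n]$ from left to right, each time taking the longest interval $J$ with
\begin{equation}\label{eq:greedy}
|J|\,\omega_J\le\tau/70 .
\end{equation}
If $J$ is not the last interval, maximality gives $(|J|+1)\sum_{i\in J}\delta_i>\tau/70$, and so
\begin{equation}\label{eq:max}
\frac{\tau}{|J|}\le140\sum_{i\in J}\delta_i .
\end{equation}
Call $J$ \emph{long} if $|J|\ge12\tau$, and \emph{short} otherwise.

On a short interval, $\sum_{j\in J}\|X_j\|_\infty\le6\max_j\|Y_j\|_\infty$. If $J$ is not last, then \eqref{eq:max} gives $\sum_{i\in J}\delta_i\ge1/1680$, so this is at most $18\sum_{i\in J}\delta_i$. If $J$ is last, it is at most $6\TV(Y)$. Let $Y'_j=Y_j$ on long intervals and $Y'_j=0$ on short ones. Then
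\begin{equation}\label{eq:short}
\sum_{j\le N}X_j(s_j)\preceq\eta\sum_{j\le N}Y'_j(s_j)+24\TV(Y).
\end{equation}

\medskip\noindent\emph{Step 2: atoms.}
An atom is a triple consisting of a weight, an interval and a function. To each long interval $J=[a,b]$ we attach a main atom $\big(\tfrac18,\,J,\,8Y_a\big)$ and the increment atoms
\[
\Big(\frac{\delta_i}{8\omega_J},\ [i+1,b],\ \frac{8\omega_J}{\delta_i}(Y_{i+1}-Y_i)\Big),\qquad a\le i<b,\quad \delta_i>0 .
\]
List all atoms as $(w_\xi,J_\xi,Y^\xi)$. By telescoping,
\[
Y'_j=\sum_\xi w_\xi\one_{J_\xi}(j)\,Y^\xi .
\]
Every $Y^\xi$ is centered, and $\|Y^\xi\|_\infty\le1/70$. For the increment atoms this bound follows from \eqref{eq:greedy} and $|J|\ge12\tau$.

Apply Lemma \ref{lem:atom} to each pair $(J_\xi,Y^\xi)$, and mark the resulting objects with a superscript $\xi$. The atoms attached to $J$ have total weight at most $1/4$, and their intervals lie in $J$. The long intervals are disjoint, and $\rho^{12\tau}\le1/3$ by Bernoulli's inequality. So for every $j\in\mathbb Z$,
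\begin{equation}\label{eq:overlap}
\sum_\xi w_\xi(\alpha^\xi_j+\beta^\xi_j)\le\frac14\sum_{J\text{ long}}\rho^{\dist(j,J)}\le\frac14\Big(1+2\sum_{k\ge0}3^{-k}\Big)=1 .
\end{equation}

\medskip\noindent\emph{Step 3: the supersolution.}
Put $U_j=\sum_\xi w_\xi U_j^\xi$ and $K_j=\sum_\xi w_\xi K_j^\xi$. By \eqref{eq:overlap} and Lemma \ref{lem:two}, we have $U_j\succeq-1/2$ and $0\preceq K_j\preceq1/10$. The functions $\phi$ and $q$ are operator convex and vanish at $0$. So \eqref{eq:overlap} also gives
\[
\phi(U_j)\preceq\sum_\xi w_\xi\Psi_j^\xi,\qquad q(Y'_j)\preceq\sum_\xi w_\xi\one_{J_\xi}(j)\,q(Y^\xi).
\]
Summing \eqref{eq:atom} with the weights $w_\xi$ now yields \eqref{eq:super} for the sequence $Y'$. By Proposition \ref{prop:super} with $\kappa=1/10$,
\begin{equation}\label{eq:tameY}
\eta\sum_{j\le N}Y'_j(s_j)-2\eta\sum_{j\le n}K_j-\log2\quad\text{is tame.}
\end{equation}

\medskip\noindent\emph{Step 4: the drift.}
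We bound $\eta\sum_jK_j$ using \eqref{eq:cost}. Fix a long interval $J=[a,b]$. Its increment atoms have functions of norm $8\omega_J$. By \eqref{eq:greedy}, they contribute at most
\[
C\big(|J|\,\omega_J^2/\tau+\omega_J\big)\le C\omega_J .
\]
Its main atom contributes at most $C\big(\frac{|J|}\tau\E Y_a^2+(\E Y_a^2)^{1/2}\big)$. Since $\|Y_a-Y_j\|_\infty\le\omega_J$ for $j\in J$,
\[
\frac{|J|}\tau\,\E Y_a^2\preceq\frac2\tau\sum_{j\in J}\E Y_j^2+\frac{2|J|\,\omega_J^2}\tau\preceq\frac2\tau\sum_{j\in J}\E Y_j^2+\omega_J .
\]
If $J$ is not last, then the arithmetic--geometric mean inequality and \eqref{eq:max} give
\[
(\E Y_a^2)^{1/2}\preceq\frac{|J|}\tau\,\E Y_a^2+\frac\tau{|J|}\preceq\frac{|J|}\tau\,\E Y_a^2+140\sum_{i\in J}\delta_i .
\]
If $J$ is last, we use $(\E Y_a^2)^{1/2}\preceq\TV(Y)$ instead. Summing over $J$,
\[
\eta\sum_jK_j\preceq\frac C\tau[Y]+C\TV(Y).
\]
Since $[Y]=4\tau^2[X]$ and $\TV(Y)=2\tau\TV(X)$, the claim follows from \eqref{eq:short} and \eqref{eq:tameY}.
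\end{proof}

\section{Final bounds}\label{sec:final}

\subsection{From tame matrices to tail bounds}

\begin{lemma}\label{lem:tail}
Let $\theta>0$, $b\ge0$ and $D\succeq0$ be constant. Suppose that $\theta S_N-D-\theta b-\log2$ is tame for every stopping time $N\le n$. Then
\[
\E\tr e^{\theta S_N}\le2e^{\theta b}\tr e^D
\qquad\text{and}\qquad
\Pr\Big(\max_{k\le n}\lmax(S_k)\ge t+b\Big)\le2d\,e^{\|D\|-\theta t}.
\]
\end{lemma}

\begin{proof}
The first bound is the definition of tameness with $A=D$. For the second, let $N$ be the first $k$ with $\lmax(S_k)\ge t+b$, or $n$ if there is none. On the event in question, $\tr e^{\theta S_N}\ge e^{\theta(t+b)}$. Now apply Markov's inequality.
\end{proof}

\subsection{Hoeffding}

To allow all $\theta>0$ we truncate. We use the sine function because it does not increase the total variation.

\begin{proof}[Proof of Theorem \ref{thm:H}]
We may assume $W\ne0$. Put
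\[
r=\frac{c_0}{2\tau},\qquad\Phi_j=r\sin(\theta F_j/r),\qquad X_j=\Phi_j-\E\Phi_j .
\]
Then $\|X_j\|_\infty\le c_0/\tau$, $[X]\preceq\theta^2W$ and $\TV(X)\le2\theta\Gamma$. From $|x-\sin x|\le x^2$ we get $\pm(\theta F_j-\Phi_j)\preceq\theta^2B_j^2/r$. Since $\E F_j=0$, it follows that
\[
\theta F_j\preceq X_j+2\theta^2B_j^2/r .
\]
By Proposition \ref{prop:main}(1), Lemma \ref{lem:tail} applies with $D=C_1\tau\theta^2W$ and $b=2C_0\tau\Gamma$, where $C_1=\max\{C_0,5\}+4/c_0$. In the two special cases, Proposition \ref{prop:main}(2) allows $b=0$. For the tail bound, choose $\theta=t/(2C_1\tau\|W\|)$.
\end{proof}

\subsection{Bernstein}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Write $v=\|V\|$ and take $X_j=\theta F_j$. For $\theta\le c_0/(\tau M)$, Proposition \ref{prop:main}(1) shows that Lemma \ref{lem:tail} applies with $D=C_0\tau\theta^2V$ and $b=C_0\tau\Gamma$. The choice
\[
\theta=\frac{t}{\tau(2C_0v+Mt/c_0)}
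\]
is allowed and gives $\|D\|-\theta t\le-\theta t/2$. This proves the general statements.

In the two special cases, Proposition \ref{prop:main}(2) gives $D=5\tau\theta^2V$ and $b=0$ for $\theta\le1/(20\tau M)$. With $\theta=t/(10\tau(v+2Mt))$,
\[
\theta t-5\tau\theta^2v=\frac{t^2(v+4Mt)}{20\tau(v+2Mt)^2}\ge\frac{t^2}{20\tau(v+Mt)} .\qedhere
\]
\end{proof}

For the long-run variance we would like to use the martingale in \eqref{eq:mart}, but $RF_j$ need not be bounded. We replace it by a bounded approximation. Proposition \ref{prop:main} then controls both the approximation error and the conditional variances.

\begin{proof}[Proof of Theorem \ref{thm:L}]
\emph{Step 1: a bounded Poisson solution.}
Let $T=\lceil4\tau\rceil$ and $\bar P=\frac1T\sum_{k=0}^{T-1}P^k$. On $L^2_0$ we have $\bar P=\frac1T(I-P^T)R$, which has norm at most $1/2$. Fix an integer $m\ge2$, put $L=(m+2)T$, and define
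\[
F_j''=\bar P^mF_j,\qquad F_j'=F_j-F_j'',\qquad G_j=\sum_{i=0}^{m-1}\bar P^i\,\frac1T\sum_{k=0}^{T-1}\sum_{l=0}^{k-1}P^lF_j .
\]
Then $G_j-PG_j=F_j'$ and $\E(F_j'')^2\preceq4^{-m}\E F_j^2$. The linear maps taking $F_j$ to $F_j''$, $F'_j$ and $G_j$ do not depend on $j$. In the supremum norm they are bounded by $1$, $2$ and $mT/2$ respectively.

Put $\Sigma=\sum_j\Sigma(F_j)$ and $\Sigma'=\sum_j\Sigma(F_j')$. The bound and the seminorm property in Lemma \ref{lem:sigma} give
\begin{equation}\label{eq:sig}
\Sigma\preceq2\tau V,\qquad\Sigma'\preceq\Sigma+6\cdot2^{-m}\tau V .
\end{equation}

\medskip\noindent\emph{Step 2: blocks.}
Define
\[
\Delta_j=\sum_{l=0}^{T-1}F_j'(s_{j+l})+G_j(s_{j+T})-G_j(s_j),\qquad Q_j(x)=\E[\Delta_j^2\mid s_j=x].
\]
By \eqref{eq:mart}, $\E[\Delta_j\mid\cF_j]=0$ and $\E Q_j=T\Sigma(F_j')$. As a function of the path $(s_j,\dots,s_{j+T})$, the matrix $\Delta_j$ depends linearly on $F_j$ and has norm at most $L\|F_j\|_\infty$. Hence
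\begin{equation}\label{eq:Q}
0\preceq Q_j\preceq L^2M^2,\qquad[Q]\preceq L^2M^2T\,\Sigma',\qquad\TV(Q)\le2L^2M\Gamma .
\end{equation}
For any sequence $\Phi$ and any $l\ge0$, summation by parts gives
\[
\Big\|\sum_{j\le N}\big(\Phi_j(s_{j+l+1})-\Phi_j(s_{j+l})\big)\Big\|\le3\TV(\Phi).
\]
Applying this repeatedly to $F'$ and to $G$, we find
\begin{equation}\label{eq:compare}
\Big\|\frac1T\sum_{j\le N}\Delta_j-\sum_{j\le N}F_j'(s_j)\Big\|\le\frac{3T}2\TV(F')+3\TV(G)\le\frac32L\Gamma .
\end{equation}

\medskip\noindent\emph{Step 3: the martingale part.}
Assume that $z=\theta LM\le c_0/4$, and put
\[
\delta=\frac z{c_0}+2^{-m}\le\frac12,\qquad\gamma=\frac{\theta^2(1+2z)}{2(1-\delta)}\le2\theta^2 .
\]
The matrix $\theta\Delta_j/(1-\delta)$ has norm at most $2z\le1$. Since $e^x\le1+x+\frac12x^2(1+|x|)$ on $[-1,1]$,
\[
\log\E\big[e^{\theta\Delta_j/(1-\delta)}\mid\cF_j\big]\preceq\frac\gamma{1-\delta}\,Q_j(s_j).
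\]
Both $\Delta_{j-T}$ and the event $\{N\ge j\}$ are $\cF_j$-measurable. Repeated use of \eqref{eq:lieb} therefore shows that
\[
\frac1{1-\delta}\sum_{j\le N,\ j\equiv r\ (\mathrm{mod}\ T)}\big(\theta\Delta_j-\gamma Q_j(s_j)\big)
\]
is tame for each residue $r$. Let $H'$ be the average of these $T$ matrices. It is tame as well.

\medskip\noindent\emph{Step 4: the remainder.}
Let
\[
X_j=\frac1\delta\Big(\theta F_j''+\frac\gamma T(Q_j-\E Q_j)\Big).
\]
By \eqref{eq:Q} and the choice of $\delta$,
\begin{align*}
\|X_j\|_\infty&\le\frac1\delta\Big(\frac zL+\frac{2z^2}T\Big)\le\frac{c_0}\tau,\\
\delta\tau\TV(X)&\le\tau\theta\Gamma\Big(1+\frac{8zL}T\Big)\le\theta L\Gamma,\\
\delta\tau[X]&\preceq\frac{2\tau\theta^2}\delta\Big(4^{-m}V+\frac{4z^2}T\Sigma'\Big)\preceq2\theta^2\big(2^{-m}\tau V+z\Sigma'\big).
\end{align*}
Let $H''$ be the tame matrix that Proposition \ref{prop:main}(1) provides for $X$. In the tame matrix $(1-\delta)H'+\delta H''$, the terms $Q_j(s_j)$ cancel. By \eqref{eq:compare}, this matrix lies above
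\[
\theta S_N-\big(\gamma\Sigma'+C_0\delta\tau[X]\big)-\big(C_0+\tfrac32\big)\theta L\Gamma-\log2 .
\]
We have $\gamma\le\frac{\theta^2}2(1+Cz+C2^{-m})$. Together with \eqref{eq:sig}, this gives an absolute constant $C_2\ge4$ such that
\[
\gamma\Sigma'+C_0\delta\tau[X]\preceq\frac{\theta^2}2(1+C_2z)\big(\Sigma+C_22^{-m}\tau V\big).
\]

\medskip\noindent\emph{Step 5: conclusion.}
Take $m=\lceil\log_2(C_2/\varepsilon)\rceil$, so that $L\le C\tau\log(e/\varepsilon)$. Choose the constant in $\tau_\varepsilon$ so that
\[
\tau_\varepsilon\ge\max\{C_2,\ 4/c_0,\ C_0+\tfrac32\}\,L .
\]
For $\theta<1/(\tau_\varepsilon M)$ we then have $z\le c_0/4$, and Lemma \ref{lem:tail} applies with
\[
D=\frac{\theta^2\,\Sigma_\varepsilon}{2(1-\tau_\varepsilon M\theta)},\qquad b=\tau_\varepsilon\Gamma .
\]
Letting $\theta$ increase to $t/(\|\Sigma_\varepsilon\|+\tau_\varepsilon Mt)$ gives the tail bound.

Finally, suppose that $R$ has supremum norm at most $\tau$ on centered real functions. Testing on $\langle\vv,F\vv\rangle$ gives the same bound for Hermitian functions. Repeat the proof with $G_j=RF_j$, $F_j'=F_j$, $F_j''=0$, $L=4T$ and $\delta=z/c_0$. All terms containing $2^{-m}$ or $4^{-m}$ are then absent, which gives the case $\varepsilon=0$.
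\end{proof}

\section{An Application to PCA with Nonreversible Sampling}\label{sec:pca}

In \cite[Section 7]{NSW}, the Bernstein inequality is used to estimate a principal component from Markov samples. One motivation there is a token that moves through a network of machines. We give the corresponding statement under a singular value gap, allowing the observed features to change over time.

Let $\mathbf x_j:\cX\to\mathbb R^d$ be bounded, and put
\[
\hat\Xi=\frac1n\sum_{j=1}^n\mathbf x_j(s_j)\mathbf x_j(s_j)^\top,\qquad\Xi=\E\hat\Xi,\qquad F_j=\mathbf x_j\mathbf x_j^\top-\E\,\mathbf x_j\mathbf x_j^\top .
\]
Let $\chi_1>\chi_2$ be the two largest eigenvalues of $\Xi$. Let $\vv_1$ and $\hat\vv$ be unit leading eigenvectors of $\Xi$ and $\hat\Xi$.

\begin{theorem}[Markov PCA under a singular value gap]
Under Assumptions \ref{ass:chain}, \ref{ass:F} and \ref{ass:B}, let $0<\delta<1$ and $u=\log(4d/\delta)$. With probability at least $1-\delta$,
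\[
1-\langle\hat\vv,\vv_1\rangle^2\le C\,\frac{\tau\|V\|u+\tau^2(Mu+\Gamma)^2}{n^2(\chi_1-\chi_2)^2}.
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:B} to $F$ and to $-F$. With probability at least $1-\delta$,
\[
n\|\hat\Xi-\Xi\|\le C\big(\sqrt{\tau\|V\|u}+\tau Mu+\tau\Gamma\big).
\]
The Davis--Kahan theorem in the form of \cite[Corollary 1]{YWS} states that the sine of the angle between $\hat\vv$ and $\vv_1$ is at most $2\|\hat\Xi-\Xi\|/(\chi_1-\chi_2)$.
\end{proof}

For example, let the token move on a ring of $m$ machines, staying put or advancing one step with equal probability. The kernel is normal, with eigenvalues $(1+e^{2\pi ik/m})/2$. Hence
\[
\tau(P)=\frac1{\sin(\pi/m)}\le\frac m2,\qquad\frac1{1-\lambda}=\frac1{1-\cos(\pi/m)}\ge\frac{2m^2}{\pi^2}.
\]
The mixing time also has order $m^2$ \cite{Cha}. For a time-independent feature map, with the other parameters fixed, our sample size is linear in $m$. The sample size obtained from the absolute gap or from the mixing time is quadratic in $m$. If the token always advances, those bounds do not apply at all, while ours remains linear.

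\section{Discussion}

The singular value gap suffices for matrix Hoeffding and Bernstein inequalities, and Bernstein's inequality for indicator functions already forces it. Under this gap, time-dependent functions cost a deterministic shift of order $\tau\Gamma$. The proof uses the chain only through positivity, invariance, and the norm of $(I-P)^{-1}$.

The results have some limitations. The unspecified absolute constants are large, and we have not optimized them. When the absolute gap and the singular value gap are comparable, the bounds of \cite{NSW,Song} can be numerically better than Theorems \ref{thm:H} and \ref{thm:B}. Theorem \ref{thm:L} has the sharp leading constant, but pays a factor $\log(e/\varepsilon)$ in its other terms. We bound the trace moment generating function, and make no claim about the ordered products of exponentials studied in \cite{NSW}.

Two questions remain. Can the supremum norms in $\Gamma$ be replaced by $L^2(\mu)$ norms? Does the localization of Section \ref{sec:construct} extend to kernels that themselves change slowly in time?

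\appendix

\section{Proofs for Section \ref{sec:results} (Main Results)}

\begin{proof}[Proof of Corollary \ref{cor:nu}]
The law of the path started from $\nu$ has density $\frac{d\nu}{d\mu}(s_1)$ with respect to the stationary law. Apply H\"older's inequality to this density and the indicator of the tail event.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
We use Cheeger's inequality in the form of Lawler and Sokal \cite{LS}. Suppose that a $\mu$-reversible Markov kernel $Q$ satisfies $\langle\one_A,Q\one_{A^c}\rangle\ge k\,\mu(A)\mu(A^c)$ for all measurable $A$. Then $\langle g,Qg\rangle\le(1-k^2/8)\|g\|_\mu^2$ on $L_0^2$.

Let $0<p=\mu(A)\le1/2$ and $Z_n=\sum_{j\le n}\one_A(s_j)$. The right side of \eqref{eq:ind} is at most $4e^{-t^2/(2\tau'np)}+4e^{-t/(2\tau')}$. Integrating against $2t\,dt$ gives
\[
\operatorname{Var}Z_n\le8\tau'np+32\tau'^2 .
\]
In particular, $\operatorname{Var}Z_n\le40\tau'np$ whenever $np\ge\tau'$.

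We claim that $\operatorname{Var}Z_m\le42\tau'mp$ for every $m$. Only the case $mp<\tau'$ remains. In that case, choose a multiple $n=lm$ with $\tau'\le np\le2\tau'$. Then $Z_n$ is a sum of $l$ nonnegative variables distributed as $Z_m$, so
\[
l\,\E Z_m^2\le\E Z_n^2\le40\tau'np+(np)^2\le42\tau'np .
\]
This proves the claim.

Now take $m=\lceil168\tau'\rceil$ and $\bar P=\frac1m\sum_{k=0}^{m-1}P^k$. Since $\bar P\one_A(s_1)=\E[Z_m/m\mid s_1]$, the claim gives $\|\bar P\one_A-p\|_\mu^2\le p/4$. The reversible kernel $Q=\bar P^*\bar P$ therefore satisfies
\[
\langle\one_A,Q\one_{A^c}\rangle=p(1-p)-\|\bar P\one_A-p\|_\mu^2\ge\tfrac12p(1-p).
\]
By symmetry, the same holds when $p>1/2$. Cheeger's inequality shows that $\bar P$ has norm at most $\sqrt{31/32}\le63/64$ on $L^2_0$. For $g\in L^2_0$ we conclude that
\[
\|g\|_\mu\le64\|g-\bar Pg\|_\mu\le32(m-1)\|g-Pg\|_\mu .\qedhere
\]
\end{proof}

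\section{Proofs for Section \ref{sec:construct} (Constructing a supersolution)}\label{app:abs}

\begin{proof}[Proof of Proposition \ref{prop:main}(2) when $1-\lambda\ge1/\tau$]
Here $\lambda\le1-2\eta$. Put $Y_j=2\tau X_j$, $E_j=q(Y_j)$ and $U_{n+1}=0$. For $j=n,\dots,1$, let $U_j$ be the centered solution of
\[
U_j=PU_{j+1}+\eta\big(E_j+\psi_0(U_j)-K_j\big),\qquad K_j=\E\big(E_j+\psi_0(U_j)\big).
\]
It exists because the right side is an $\eta$-Lipschitz function of $U_j$ in the norm used in Lemma \ref{lem:fixed}. For every $\vv$,
\[
(1-\eta)\|U_j\vv\|_\mu\le(1-2\eta)\|U_{j+1}\vv\|_\mu+\eta\|E_j\vv\|_\mu .
\]
By convexity of the square,
\[
(1-\eta)\,\E U_j^2\preceq(1-2\eta)\,\E U_{j+1}^2+\eta\,\E E_j^2 .
\]
Induction gives $\E U_j^2\preceq0.115^2$, and summing over $j$ gives $[U]\preceq[E]$. As in Lemma \ref{lem:two}, it follows that
\[
0\preceq K_j\preceq0.022,\qquad\sum_jK_j\preceq2.2\,[Y],\qquad E_j-K_j\succeq-\tfrac18 .
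\]
If $U_{j+1}\succeq-1/2$, then $f=\lmax(-U_j)$ satisfies $f+\eta\psi_0(f)\le\frac12+\eta\psi_0(\frac12)$, and so $f\le1/2$. By backward induction, $U_j\succeq-1/2$ for all $j$. Since $\phi\le\psi_0$ on $[-1/2,\infty)$, inequality \eqref{eq:super} holds. Proposition \ref{prop:super} and the computation \eqref{eq:five} complete the proof.
\end{proof}

\end{document}
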